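\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{A sharp distribution-free bound on the critical amplitude of variance optimization with sign-symmetric returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the variance of a portfolio of $N$ assets is estimated from $T$ observations and minimized without short positions, the minimum vanishes at $r=N/T=2$. This critical point is the same for all sign-symmetric returns in general position. For independent Gaussian returns of variance $\sigma^2$, the minimum per asset behaves as $\frac{\pi}{16}\sigma^2(2-r)^2$. We prove that this amplitude is the largest possible when the return series of the assets are independent copies of any symmetric random vector of mean square $\sigma^2$ per observation. Nothing is assumed about serial dependence, densities or higher moments. If the assets are drawn at random, with random signs, from an arbitrary universe of $N_0\ge2T$ series, the sharp bound is larger by the factor $N_0/(N_0-T)$. The amplitude is defined by taking the lower limit of the median as $T\to\infty$ first, and letting $r\to2$ afterwards. At large finite $T$ the bound holds, to any given accuracy, on all but a bounded number of dyadic scales of $2-r$. The same bounds apply to the $\ell_1$ regularized problem and to the margin of a perceptron with random labels. For independent, identically distributed, symmetric and serially uncorrelated series with a bounded fourth moment we also prove a sharp bound valid at every $r<2$: some long-only portfolio has an in-sample volatility of at most $1-\sqrt{r/2}+o(1)$ times its true volatility.
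\end{abstract}

\section{Introduction}

This paper is about the way in which the in-sample minimum of a portfolio's variance goes to zero as the number of assets $N$ grows relative to the number of observations $T$. In geometric terms, we ask how far the convex hull of $N$ symmetric random points in $\R^T$ can stay from the origin just before it absorbs it. This distance is also the margin of a perceptron trained on random labels, so the question is not tied to finance.

Kondor, Papp and Caccioli solved the problem for independent Gaussian returns by the replica method, first under a ban on short positions \cite{KPC1} and then with an asymmetric $\ell_1$ regularizer \cite{KPC2}. They found a transition at $r=N/T=2$, at which the in-sample variance vanishes quadratically. They also observed that the location of the transition needs only the symmetry of the returns. This is the theorem of Wendel \cite{Wendel} and Cover \cite{Cover}; see \cite{KT} for a recent treatment. That theorem decides whether the minimum is zero, but it is silent about its size. How much of the Gaussian critical behavior follows from symmetry alone?

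The Gaussian solution is equivalent to Gardner's formula \cite{Gardner}, which has been proved \cite{ST,Stojnic}. It has been extended to particular models: independent entries and random features \cite{MRSS}, Gaussian mixtures \cite{Gerace}, and, by the replica method, rotationally invariant ensembles \cite{SK}. These works use the structure of the model to reduce it to a Gaussian one. For arbitrary data there is the classical margin bound \cite{Vapnik}, which amounts to trying the equally weighted portfolio and does not feel the transition. Extremal properties of Gaussian and random orthogonal designs are known for some linear problems, such as least squares \cite{Mourtada} and low moments of random subframes \cite{HZG}.

We show that the Gaussian critical amplitude is an upper bound for all independent, identically distributed symmetric return series of a given mean square. The series may be sparse, discrete, heavy-tailed or strongly dependent in time. We also find the sharp bound for assets drawn with random signs from an arbitrary finite universe. The amplitude is taken in the usual order of limits, $T\to\infty$ before $r\to2$. Theorem~\ref{thm:main} says precisely what we prove at finite $T$.

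A general market has no Gaussian component that could be used in a comparison argument, so the number $\pi$ must come from elsewhere. Our proof has three ingredients. Pajor's form of the Sauer--Shelah lemma \cite{Pajor} trades the ban on short positions for the loss of a random half of the assets. The Welch inequality \cite{Welch} then yields a quantity that grows as assets are added, and that stays bounded only if the unexplained parts of the returns become isotropic and incoherent near the transition. When they do, the smallest eigenvalues follow the Marchenko--Pastur law, and a Gaussian combination of the corresponding eigenvectors is a portfolio with the required variance.

Sec.~2 defines the model and recalls the Gaussian solution. Sec.~3 states and proves the results, and Sec.~4 summarizes them. The random matrix lemma is proved in the Appendix.

\section{Preliminaries}

Let $x_i=(x_{i1},\dots,x_{iT})\in\R^T$ be the return series of asset $i$. The in-sample variance of a portfolio $w\in\R^N$ and its long-only minimum per asset are
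\begin{equation}
\hat\sigma^2(w)=\frac1T\Big\|\sum_{i=1}^Nw_ix_i\Big\|^2,\qquad
f_N=\frac1N\min\Big\{\hat\sigma^2(w):\ w_i\ge0,\ \sum_iw_i=N\Big\}.
\end{equation}
In \cite{KPC2} short positions are allowed, and long and short positions are charged at the rates $\eta_1,\eta_2\ge0$. Under the budget constraint this charge is at least $N\eta_1$, with equality for long-only portfolios. The regularized optimum per asset therefore lies between $\eta_1$ and $\eta_1+f_N$, and every upper bound on $f_N$ carries over to it.

Let $\kappa_N$ be the distance from the origin to the convex hull of $x_1,\dots,x_N$. Then
\begin{equation}\label{eq:margin}
f_N=\frac NT\,\kappa_N^2,\qquad \kappa_N=\max_{\|u\|\le1}\ \min_{i\le N}\langle x_i,u\rangle ,
\end{equation}
so $\kappa_N$ is the perceptron margin.

By a \emph{symmetric market} we mean one of the following two models. Each comes with a number $\Lambda\in[1,2]$.
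\begin{itemize}
\item[(I)] \emph{Independent assets.} The $x_i$ are independent copies of a random vector $x$ that has the same law as $-x$, and $\E\|x\|^2\le\sigma^2T$. Here $\Lambda=1$.
\item[(II)] \emph{Finite universe.} Arbitrary vectors $\xi_1,\dots,\xi_{N_0}\in\R^T$ are given, with $N_0\ge2T$ and $\sum_i\|\xi_i\|^2\le\sigma^2TN_0$. The sequence $x_1,\dots,x_{N_0}$ is obtained by putting them in uniformly random order and giving them independent uniform signs. Here $\Lambda=N_0/(N_0-T)$.
\end{itemize}
The portfolio is made of the first $N$ assets. Any universe of $N_0\ge2T$ assets whose joint law is invariant under changing the signs of individual assets reduces to (II) by conditioning, provided the $N$ assets are selected at random; $\sigma^2$ is then the realized mean square return. In the language of learning, (II) is a random subsample of an arbitrary data set, with random labels.

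For independent $N(0,\sigma^2)$ returns and $N/T\to r<2$, the minimum $f_N$ converges in probability to $r\sigma^2\kappa(r)^2$, where
\begin{equation}\label{eq:gardner}
\E\,(\kappa(r)+g)_+^2=\frac1r,\qquad g\sim N(0,1)
\end{equation}
\cite{Gardner,ST,Stojnic}. This is also the saddle point equation of \cite{KPC1,KPC2} without short positions. The left side equals $\frac12+\sqrt{2/\pi}\,\kappa+O(\kappa^2)$, so
\begin{equation}\label{eq:gauss}
r\sigma^2\kappa(r)^2\sim\frac{\pi}{16}\,\sigma^2(2-r)^2,\qquad r\uparrow2 .
\end{equation}

Only an upper bound can hold for all markets. If $N_0=2T$ and every series is listed twice, then with high probability some pair is selected with opposite signs, and $f_N=0$. A tiny perturbation restores general position and leaves $f_N$ arbitrarily small.

Throughout, $C$ denotes a constant that may change from line to line. It is absolute unless stated otherwise. The Frobenius norm is $\|\cdot\|_F$.

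\section{Results for general symmetric markets}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is a finite $L(\delta)$ with the following property. Let $r_1,\dots,r_\ell\in(0,2)$ satisfy $2-r_{l+1}\le(2-r_l)/2$. If $T\ge T_0(\delta,r_1,\dots,r_\ell)$, then in every symmetric market
\begin{equation}\label{eq:main}
\Prob\Big(f_{\lfloor r_lT\rfloor}>(1+\delta)\,\frac{\pi}{16}\,\Lambda\sigma^2\,(2-r_l)^2\Big)\le\delta
\end{equation}
for all but at most $L(\delta)$ of the indices $l$.
\end{theorem}

The exceptional indices may depend on the market. The bound on their number depends neither on the market nor on $\ell$, and so they do not affect the critical amplitude.

\begin{corollary}\label{cor:amp}
Take any sequence of symmetric markets with $T\to\infty$, with a fixed $\sigma$, and with $\Lambda\to\Lambda_\infty$. Let $f(r)$ be the lower limit of the median of $f_{\lfloor rT\rfloor}$. Then
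\begin{equation}\label{eq:amp}
\limsup_{r\uparrow2}\frac{f(r)}{(2-r)^2}\le\frac{\pi}{16}\,\Lambda_\infty\,\sigma^2 .
\end{equation}
\end{corollary}

\begin{proof}
Otherwise there are $\delta<1/2$ and ratios $r$ arbitrarily close to 2 with $f(r)>(1+\delta)\frac\pi{16}\Lambda_\infty\sigma^2(2-r)^2$. Choose $L(\delta)+1$ of them, spaced as in Theorem~\ref{thm:main}. For large $T$ all of them violate \eqref{eq:main}, a contradiction.
\end{proof}

Whenever $f_{\lfloor rT\rfloor}$ converges in probability to a constant, that constant is $f(r)$. By \eqref{eq:gauss}, Gaussian returns attain \eqref{eq:amp} in model (I). Sec.~\ref{sec:sharp} shows that the constant is optimal in model (II) for every ratio $N_0/T\ge2$. By \eqref{eq:margin}, the corollary says that no sequence of input distributions of a given mean square has a larger limiting margin than Gardner's, to leading order at capacity.

The second result holds at every $r<2$, with no exceptional scales. For independent symmetric assets of variance $\sigma^2$, the true variance of a portfolio is $\sigma^2\|w\|^2$.

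\begin{theorem}\label{thm:ratio}
In model (I), assume that $\E\,xx^\top=\sigma^2I$ and $\E\|x\|^4\le B\sigma^4T^2$ with $B$ fixed. Let $0<r<2$, $N=\lfloor rT\rfloor$ and $\delta>0$. With probability tending to one as $T\to\infty$, uniformly in the law of $x$,
\begin{equation}
\min_{w\ge0,\ w\neq0}\ \frac{\hat\sigma^2(w)}{\sigma^2\|w\|^2}\le\Big(1-\sqrt{r/2}\Big)^2+\delta .
\end{equation}
For Gaussian returns the left side converges in probability to $(1-\sqrt{r/2})^2$.
\end{theorem}

\subsection{Removing the ban on short positions}

\begin{lemma}\label{lem:pajor}
Let the law of $(v_1,\dots,v_N)$ be invariant under permutations and under changes of sign of the individual vectors. Let $\|\cdot\|_*$ be the $\ell_1$ or the $\ell_2$ norm. For $a>0$ and $k\le N$,
\begin{multline*}
\Prob\Big(\Big\|\sum_{i\le N}w_iv_i\Big\|>a\|w\|_*\ \text{ for all nonzero }w\ge0\Big)\\
\le\Prob\Big(\Big\|\sum_{i\le k}w_iv_i\Big\|>a\|w\|_*\ \text{ for all nonzero }w\in\R^k\Big)+\Prob\big(\mathrm{Bin}(N,\tfrac12)<k\big).
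\end{multline*}
\end{lemma}

\begin{proof}
A family $\mathcal S\subset\{\pm1\}^N$ shatters a set $U$ of indices if every sign pattern on $U$ is the restriction of a member of $\mathcal S$. Pajor's lemma \cite{Pajor} states that $\mathcal S$ shatters at least $|\mathcal S|$ sets.

Fix the vectors, and let $\mathcal S$ consist of those $s$ for which the first event holds for $(s_iv_i)$. If $\mathcal S$ shatters $U$, then $\|\sum w_iv_i\|>a\|w\|_*$ for every nonzero $w$ supported on $U$, whatever its signs. So $2^{-N}|\mathcal S|$ is at most the probability that a uniformly random $U$ has this property. Now average over the vectors. The property passes to subsets, and by exchangeability its probability depends only on $|U|$.
\end{proof}

\subsection{The ratio of in-sample to true variance}

We prove the upper bound in Theorem~\ref{thm:ratio}. The Gaussian lower bound is in Sec.~\ref{sec:sharp}. Put $v_i=x_i/(\sigma\sqrt T)$ and $\nu_1=(1-\sqrt{r/2})^2+\delta$. Choose $0<y<r/2$ and $0<\nu<\nu_1$ with $\sqrt\nu+\sqrt y>1$. Let $\Gamma_k$ be the Gram matrix of $v_1,\dots,v_k$, let $S_k=\sum_{i\le k}v_iv_i^\top$, and let $\cD_k$ be the event $\lambda_{\min}(\Gamma_k)>\nu_1$. These events decrease in $k$. By Lemma~\ref{lem:pajor} it suffices to show that $\Prob(\cD_k)\to0$ for some $k\le yT$. We choose $k\in[yT-\sqrt T,yT]$ with $\Prob(\cD_{k-1}\setminus\cD_k)=O(T^{-1/2})$.

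On $\cD_j$ the matrix $Q_j=(\nu-S_j)^{-1}$ has norm bounded in terms of $\nu$ and $\nu_1$. Put $q=v_k^\top Q_{k-1}v_k$. On $\cD_k$, the Sherman--Morrison formula gives
\[
\frac q{q-1}=v_k^\top(S_k-\nu)^{-1}v_k=\big[\Gamma_k(\Gamma_k-\nu)^{-1}\big]_{kk}>1,
\]
so $q>1$. We have $\sum_{i\le k}v_i^\top(S_k-\nu)^{-1}v_i=T-\nu\tr Q_k$, and exchangeability yields
\[
\Prob(\cD_k)=\E\Big[\one_{\cD_k}\Big(\frac kT\,\frac q{q-1}+\frac\nu T\tr Q_k\Big)\Big].
\]
Since $Q_k-Q_{k-1}$ has rank one and $\E v_kv_k^\top=I/T$,
\[
\tfrac1T\E[\one_{\cD_k}\tr Q_k]=\tfrac1T\E[\one_{\cD_{k-1}}\tr Q_{k-1}]+o(1)=\E[\one_{\cD_{k-1}}q]+o(1)=\E[\one_{\cD_k}q]+o(1).
\]
The last step uses the Cauchy--Schwarz inequality and $\E\|v_k\|^4\le B$. Finally, $\nu q+\frac kT\frac q{q-1}\ge(\sqrt\nu+\sqrt{k/T})^2$ for all $q>1$. Hence
\[
\Prob(\cD_k)\ge(\sqrt\nu+\sqrt y)^2\,\Prob(\cD_k)-o(1),
\]
which forces $\Prob(\cD_k)\to0$. \qed

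\medskip
The portfolio found here may be concentrated on a few assets, so it gives no useful bound on $f_N$. For Theorem~\ref{thm:main} we need one that is spread out.

\subsection{A quantity that grows as assets are added}\label{sec:mono}

It suffices to prove Theorem~\ref{thm:main} in model (II), with $L$ and $T_0$ independent of $N_0$. Indeed, fix $T$ and a law as in (I). By the law of large numbers there are universes with $N_0\to\infty$ whose empirical distributions and mean squares converge to those of this law. The first $N$ assets then converge in distribution to an independent sample, and $\Lambda\to1$. Since $f_N$ is a continuous function of the returns, an index that violates \eqref{eq:main} in the limit violates it for all large $N_0$.

In model (II) we put
\begin{equation}\label{eq:v}
v_i=\frac{x_i}{\sqrt{\Lambda\sigma^2T}}+T^{-2}g_i,
\end{equation}
with independent standard Gaussian vectors $g_i$. The second term only serves to keep certain logarithms finite. It moves the convex hull of $N\le2T$ vectors by $O(T^{-3/2})$ with high probability, while the distances of interest are of order $T^{-1/2}$. The $v_i$ are exchangeable and sign-symmetric, and almost surely any $T$ of them are linearly independent. In view of Lemma~\ref{lem:pajor} we must bound from below the nondecreasing sequence
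\begin{equation}
M_k=\max_{w\in\R^k\setminus\{0\}}\frac{\|w\|_1}{\|\sum_{i\le k}w_iv_i\|}.
\end{equation}

From here to the end of Sec.~\ref{sec:crit}, $\epsilon>0$ and the other parameters are fixed as $T\to\infty$. The symbol $o(1)$ denotes a number or random variable that tends to zero in $L^1$, uniformly in the universe and in the index $n$ within its stated range.

For $n<T$ let $\Pi_n$ be the projection on the orthogonal complement of $v_1,\dots,v_n$. Its rank is $d_n=T-n$. For each of the $N_n=N_0-n\ge T$ remaining assets define
\[
\omega_i=\frac1{\|\Pi_nv_i\|},\qquad a_i=\omega_i\,\Pi_nv_i\qquad(i>n).
\]
Thus $1/\omega_i$ is the size, and $a_i$ the direction, of the part of asset $i$ that the first $n$ assets cannot hedge. We suppress the dependence on $n$. Let $\E_n$ denote expectation given $v_1,\dots,v_n$ and the unordered set of the remaining vectors. Put $R=\langle a_{n+1},a_{n+2}\rangle$.

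Let $c_i\ge0$ be a fixed function of $\omega_i$, and let $F=\E_n[c_{n+1}a_{n+1}a_{n+1}^\top]$. Since $F$ has rank at most $d_n$, we have the Welch inequality
\begin{equation}\label{eq:welch}
\frac{(\E_nc_{n+1})^2}{d_n}\le\|F\|_F^2\le\E_n[c_{n+1}c_{n+2}R^2]+\frac{\E_nc_{n+1}^2}{N_n}.
\end{equation}
Taking $c_i=1$ shows that the \emph{defect}
\begin{equation}
D_n=\Big[d_n\Big(\E_nR^2+\frac1{N_n}\Big)-1\Big]+\frac{d_n}2\,\E_nR^4
\end{equation}
is a sum of two nonnegative terms. The first measures the anisotropy of the directions $a_i$, and the second their tendency to cluster. Set
\[
I_n=\sum_{j<n}\frac{\min(D_j,1)}{d_j},\qquad h_n=\E_n\log\omega_{n+1}.
\]

Given everything but $g_i$, the variable $\|\Pi_nv_i\|^2$ stochastically dominates $T^{-4}\chi^2_{d_n}$. So $\E\omega_i^2\le T^4$ when $d_n\ge3$. Also $\E\omega_i^{-2}\le2$. It follows that $\E\log^2\omega_i\le C\log^2T$. Hence, if $m$ is at least a fixed positive multiple of $T$,
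\begin{equation}\label{eq:lln}
\frac1m\sum_{i=n+1}^{n+m}\log\omega_i=h_n+o(1).
\end{equation}

\begin{lemma}\label{lem:mono}
If $d_n\ge\epsilon T$, then $2h_n\ge\log(T/d_n)+I_n-o(1)$.
\end{lemma}

\begin{proof}
Use the notation of step $j$. We have $\|\Pi_{j+1}v_{j+2}\|^2=\|\Pi_jv_{j+2}\|^2(1-R^2)$ and $-\log(1-R^2)\ge R^2+R^4/2$. Therefore
\[
2(h_{j+1}-h_j)\ge X_j+Y_j-\frac1{N_j},
\]
where
\[
X_j=\frac{2(h_j-\log\omega_{j+1})}{N_j-1},\qquad Y_j=\E_{j+1}\Big[R^2+\frac{R^4}2\Big]+\frac1{N_j}.
\]
The $X_j$ account for the removal of asset $j+1$ from the average. They are martingale differences with total variance $O(T^{-1}\log^2T)$.

Next, $\E_jY_j=(1+D_j)/d_j$. With $F$ formed from the weights $c_i=1$,
\[
0\le Y_j\le2\,a_{j+1}^\top Fa_{j+1}\le2\|F\|_F\le2\sqrt{(1+D_j)/d_j}.
\]
Let $Y_j'=Y_j\,(1+\min(D_j,1))/(1+D_j)\le Y_j$. It has conditional mean $(1+\min(D_j,1))/d_j$ and is at most $4d_j^{-1/2}$. Its conditional variance is thus at most $8d_j^{-3/2}$, and these variances sum to $o(1)$. Hence
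\[
\sum_{j<n}Y_j\ge\log(T/d_n)+I_n-o(1).
\]
Finally $\sum_{j<n}1/N_j\le\log\Lambda$, while $2h_0\ge\log\Lambda-o(1)$ by Jensen's inequality and \eqref{eq:v}.
\end{proof}

\subsection{A large variance forces a bounded total defect}

Fix $\theta\in(0,1/20)$ and $\epsilon\le\theta$. Let $k_1=\lfloor(1-\epsilon)T\rfloor$ and
\begin{equation}
\cE=\cE(\epsilon)=\Big\{M_{k_1}\le(1-10\theta)\sqrt{\frac8\pi}\,\frac{\sqrt T}\epsilon\Big\}.
\end{equation}
This is the event we wish to exclude. It is invariant under permutations of $v_1,\dots,v_{k_1}$.

\begin{lemma}\label{lem:apriori}
If $(1+\theta)\epsilon T\le d_n\le3\epsilon T$ and $T$ is large, then
\[
\E[\one_\cE\,\omega_{n+1}]\le C\epsilon^{-1/2},\qquad\E[\one_\cE\,I_n]\le C .
\]
\end{lemma}

\begin{proof}
Let $G$ be the inverse of the Gram matrix of $v_1,\dots,v_{n+2}$. Then $M_{n+2}^2$ is the maximum of $s^\top Gs$ over sign vectors $s$. As in \cite{Nesterov}, let $s$ be the sign pattern of an $N(0,G)$ vector, so that the mean of $s_is_j$ is $\frac2\pi\arcsin(G_{ij}/\sqrt{G_{ii}G_{jj}})$. Since $t\arcsin t\ge t^2$, on $\cE$ we get
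\[
\sum_{i,j\le n+2}\frac{G_{ij}^2}{\sqrt{G_{ii}G_{jj}}}\le\frac\pi2M_{n+2}^2\le\frac{4T}{\epsilon^2}.
\]
The last $2\times2$ block of $G$ is the inverse of the Gram matrix of $\Pi_nv_{n+1}$ and $\Pi_nv_{n+2}$. So the term $i=j=n+1$ is at least $\omega_{n+1}^2$, and the term $(i,j)=(n+1,n+2)$ is at least $\omega_{n+1}\omega_{n+2}R^2$. Exchangeability and $n\ge T/2$ give
\begin{equation}\label{eq:two}
\E[\one_\cE\,\omega_{n+1}^2]\le\frac8{\epsilon^2},\qquad\E[\one_\cE\,\omega_{n+1}\omega_{n+2}R^2]\le\frac{16}{\epsilon^2T}.
\end{equation}

Put $K=\epsilon^{-3/2}$, $c_i=\min(\omega_i,K)$, $H_{ij}=c_ic_j\langle a_i,a_j\rangle^2$ and $\mu=\E_nH_{n+1,n+2}$. Let $\bar H$ be the average of $H_{ij}$ over distinct $i,j$ among the $m=k_1-n\ge\theta\epsilon T-1$ indices that follow $n$. We have $0\le H_{ij}\le K^2$. By \eqref{eq:welch}, for each $i$ the mean of $H_{ij}$ over all the other remaining assets $j$ is at most $2K\|F\|_F\le2K(\mu+K^2/T)^{1/2}$. Expanding $\bar H^2$ according to whether two pairs share zero, one or two indices gives
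\[
\E_n(\bar H-\mu)^2\le C\Big(\frac{\mu^2}T+\frac{K\mu\,(\mu+K^2/T)^{1/2}}m+\frac{K^2\mu}{m^2}\Big).
\]
If $\mu\ge1/T$, this is $O(T^{-1/2})\mu^2$. So $\mu\le2\bar H+1/T$ with probability $1-o(1)$, and in that case \eqref{eq:welch} gives
\[
(\E_nc_{n+1})^2\le3\epsilon\,\big(2T\bar H+1+\E_nc_{n+1}^2\big).
\]
The $c_i$ are bounded by $K$. Hence the excluded event contributes $o(1)$ to expectations of the left side, and $\E_nc_{n+1}$ and $\E_nc_{n+1}^2$ differ by $o(1)$ from the corresponding averages over the $m$ indices. Multiply by $\one_\cE$ and use exchangeability and \eqref{eq:two}. We obtain $\E[\one_\cE(\E_nc_{n+1})^2]\le C/\epsilon$, and then $\E[\one_\cE c_{n+1}]\le C\epsilon^{-1/2}$. The first claim follows from $\omega_i\le c_i+\omega_i^2/K$ and \eqref{eq:two}.

For the second claim, Lemma~\ref{lem:mono}, \eqref{eq:lln} and exchangeability give
\[
\E[\one_\cE I_n]\le2\,\E\big[\one_\cE\log\big(\omega_{n+1}\sqrt{d_n/T}\big)\big]+o(1)\le2\sqrt{3\epsilon}\ \E[\one_\cE\,\omega_{n+1}]+o(1)\le C.\qedhere
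\]
\end{proof}

\subsection{A small defect produces the Gaussian constant}

Let $\mathrm{MP}_y$ be the Marchenko--Pastur law \cite{MP} with mean one and parameter $y\in(0,1)$. Its density is positive exactly between $(1-\sqrt y)^2$ and $(1+\sqrt y)^2$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:mp}
Let $a_1,\dots,a_m$ be drawn without replacement from a list of $N'$ unit vectors in $\R^d$. Let $\Gamma$ be their Gram matrix and $R=\langle a_1,a_2\rangle$. Suppose that along a sequence of such models
\[
m/d\to y\in(0,1),\qquad d/N'\to0,\qquad d\,\E R^2\to1,\qquad d\,\E R^4\to0 .
\]
Then $\varphi(\Gamma)_{11}\to\int\varphi\,d\mathrm{MP}_y$ in probability for every bounded continuous $\varphi$ on $[0,\infty)$.
\end{lemma}

\begin{lemma}\label{lem:scale}
Given $\theta$ and $p\in(0,1)$, there are $A\ge4$, $\zeta\in(0,1)$ and $\epsilon_0>0$ such that, whenever $\epsilon\le\epsilon_0$ and $A\epsilon T<d_n\le2A\epsilon T$,
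\[
\Prob\big(\cE(\epsilon)\cap\{D_n\le\zeta\}\big)\le p+o(1).
\]
\end{lemma}

\begin{proof}
We choose $A$ first. Then we choose $\zeta$ and $\epsilon_0\le\min(\theta,1/(4A))$. Put
\[
k=T-\lceil(1+\theta)\epsilon T\rceil,\quad J=\{n+1,\dots,k\},\quad m=|J|,\quad d=d_n,\quad y=\frac md=1-\frac{d_k}d .
\]
For large $T$ we have $m\ge A\epsilon T/2$ and $\frac12\le y\le1-\frac1{2A}$.

Let $b_1,\dots,b_k$ be the basis dual to $v_1,\dots,v_k$ in their span. Then
\[
M_k=\max_{\|u\|\le1}\sum_{j\le k}|\langle b_j,u\rangle| .
\]
The number $1/\|b_j\|$ is the distance of $v_j$ from the span of the other $k-1$ vectors. Put $\rho_j=\sqrt\epsilon\,\|b_j\|$. Lemma~\ref{lem:apriori} at step $k-1$ and exchangeability give $\E[\one_\cE\rho_j]\le C$. Call $j$ \emph{regular} if $\rho_j\le A^{1/4}$. Let $J_*$ be the set of regular indices in $J$, and
\[
M_*=\max_{\|u\|\le1}\sum_{j\in J_*}|\langle b_j,u\rangle| .
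\]
We bound $M_*$ from below and then compare it with $M_k$. The quantities $\omega_j$ and $a_j$ refer to step $n$.

\emph{Step 1: the sizes of the residuals.} For $j\in J$ let $\tau_j=\omega_j\sqrt{d/T}$. Since $\omega_j\le\|b_j\|$, we have $\tau_j\le\sqrt{2A}\,\rho_j$. For regular $j$ this gives $\tau_j\le2A$. For irregular $j$ it gives $\tau_j\le\sqrt2\rho_j^3$, and so $1+\log\tau_j\le C\rho_j^{1/2}\le CA^{-1/8}\rho_j$. By Lemma~\ref{lem:mono} and \eqref{eq:lln}, $\frac1m\sum_{j\in J}\log\tau_j\ge-o(1)$. Using $\tau\ge1+\log\tau$, we find
\[
\frac1m\sum_{j\in J_*}\tau_j\ge1-o(1)-\frac{CA^{-1/8}}m\sum_{j\in J}\rho_j .
\]
If $A$ is large in terms of $\theta$ and $p$, Markov's inequality shows that
\begin{equation}\label{eq:s1}
\frac1m\sum_{j\in J_*}\tau_j\ge1-\theta
\end{equation}
holds on $\cE$, outside an event of probability $p/3+o(1)$.

\emph{Step 2: a Gaussian combination of the lowest modes.} Let $\Gamma$ be the Gram matrix of $(a_j)_{j\in J}$. Put $\lambda_*=(1+\theta)^2(1-\sqrt y)^2$. Let $\varphi(\lambda)$ be the multiple of $(\lambda_*-\lambda)_+$ with $\int\varphi\,d\mathrm{MP}_y=1$. As a bounded function on $[0,\infty)$, it depends continuously on $y$, and $y$ ranges over a compact set. If $D_n\le\zeta$, then
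\[
d/N_n\le2A\epsilon_0,\qquad1-2A\epsilon_0\le d\,\E_nR^2\le1+\zeta,\qquad d\,\E_nR^4\le2\zeta .
\]
By Lemma~\ref{lem:mp} and compactness, we can take $\zeta$ and $\epsilon_0$ so small that $D_n\le\zeta$ implies $\E_n|\varphi(\Gamma)_{jj}-1|\le p\theta/(6A)$. Then
\begin{equation}\label{eq:s2}
\frac1m\sum_{j\in J}|\varphi(\Gamma)_{jj}-1|\le\frac\theta{2A}
\end{equation}
holds on $\{D_n\le\zeta\}$, outside an event of probability $p/3$.

Assume \eqref{eq:s1} and \eqref{eq:s2}. Draw $z\sim N(0,\varphi(\Gamma))$ and set $u=\sum_{j\in J}z_ja_j$. Each $a_j$ equals $\omega_jv_j$ plus a combination of $v_1,\dots,v_n$. Therefore $\langle b_j,u\rangle=\omega_jz_j$ for $j\in J$. Averaging over $z$ and using $\sqrt t\ge1-|t-1|$, we get
\[
\E_z\sum_{j\in J_*}|\langle b_j,u\rangle|=\sqrt{\frac{2T}{\pi d}}\sum_{j\in J_*}\tau_j\sqrt{\varphi(\Gamma)_{jj}}\ge(1-2\theta)\,m\sqrt{\frac{2T}{\pi d}} .
\]
On the other hand, $\E_z\|u\|^2=\tr\Gamma\varphi(\Gamma)\le(1+\theta)\lambda_*m$. Hence
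\begin{equation}\label{eq:Mstar}
M_*\ge\frac{1-2\theta}{(1+\theta)^2}\ \sqrt{\frac{2Tm}{\pi d}}\ \frac1{1-\sqrt y}.
\end{equation}

\emph{Step 3: from $J$ to all $k$ assets.} Let $\psi_j(u)=|\langle b_j,u\rangle|$ for regular $j$, and $\psi_j=0$ otherwise. Put
\[
Z=\max_{\|u\|\le1}\Big[\sum_{j\in J}\psi_j(u)-\frac mk\sum_{j\le k}\psi_j(u)\Big]\ge0,
\]
so that $M_*\le\frac mkM_k+Z$. By exchangeability, $\E Z$ is unchanged if $J$ is replaced by an independent uniform $m$-subset of $\{1,\dots,k\}$. Since $Z$ is a convex function of $\sum_{j\in J}\psi_j$, its mean can only grow if we sample $j_1,\dots,j_m$ with replacement \cite[Sec.~6]{Hoeffding}. Symmetrization and the contraction principle \cite[Chs.~4 and 6]{LT} now give, with independent signs $s_i$,
\[
\E Z\le2\,\E\Big\|\sum_{i\le m}s_i\,b_{j_i}\one_{\{j_i\text{ regular}\}}\Big\|\le2A^{1/4}\sqrt{m/\epsilon}.
\]
(Compare the estimates for random submatrices in \cite{RV}.) So $Z\le\frac6pA^{1/4}\sqrt{m/\epsilon}$ outside an event of probability $p/3$.

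We combine this with \eqref{eq:Mstar}, noting that $\sqrt{dm}\,(1-\sqrt y)=d_k\sqrt y/(1+\sqrt y)\le d_k/2$:
\[
M_k\ge\frac km(M_*-Z)\ge\frac{1-2\theta}{(1+\theta)^2}\sqrt{\frac{8T}\pi}\ \frac k{d_k}-\frac9{pA^{1/4}}\,\frac{\sqrt T}\epsilon .
\]
Here $k\ge(1-2\theta)T$ and $d_k=(1+\theta)\epsilon T+O(1)$. Take $A$ so large that $9/(pA^{1/4})\le\theta$. For large $T$ we obtain $M_{k_1}\ge M_k\ge(1-9\theta)\sqrt{8T/\pi}/\epsilon$, which is incompatible with $\cE$. Thus $\cE\cap\{D_n\le\zeta\}$ is contained in the union of the three excluded events.
\end{proof}

\subsection{The critical amplitude}\label{sec:crit}

We can now prove Theorem~\ref{thm:main}. Each scale at which the bound fails uses up a fixed amount of defect, and the total defect is bounded.

Choose $\theta\in(0,1/20)$ with $(1+\theta)^2\le(1-10\theta)\sqrt{1+\delta}$. Put $p=\delta/5$, and take $A,\zeta,\epsilon_0$ from Lemma~\ref{lem:scale}. Let $\epsilon_l=(1+\theta)(1-r_l/2)$. Since $\epsilon_{l+1}\le\epsilon_l/2$, the number of indices with $\epsilon_l>\epsilon_0$ is bounded in terms of $\delta$, and we discard them.

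Suppose that a remaining index $l$ violates \eqref{eq:main}, and let $N=\lfloor r_lT\rfloor\le2T$. By \eqref{eq:margin}, with probability greater than $\delta$,
\[
\frac{\kappa_N}{\sqrt{\Lambda\sigma^2T}}>\sqrt{1+\delta}\,\sqrt{\frac\pi8}\ \frac{1-r_l/2}{\sqrt T}\ge\frac{1+\theta}{1-10\theta}\sqrt{\frac\pi8}\ \frac{\epsilon_l}{\sqrt T}.
\]
The factor $1+\theta$ absorbs the perturbation in \eqref{eq:v}. Since $1-\epsilon_l<r_l/2$, Lemma~\ref{lem:pajor} with the $\ell_1$ norm gives
\[
\Prob(\cE(\epsilon_l))\ge5p-o(1).
\]

The windows $W_l=\{n:A\epsilon_lT<d_n\le2A\epsilon_lT\}$ are disjoint. Let $V_l=\sum_{n\in W_l}\min(D_n,1)/d_n$. By Lemma~\ref{lem:scale} and Markov's inequality, on $\cE(\epsilon_l)$ at least half of the $n\in W_l$ have $D_n>\zeta$, outside an event of probability $2p+o(1)$. In that case $V_l\ge\zeta/5$.

Now apply Lemma~\ref{lem:apriori} at the step with $d_n=\lceil2\epsilon_lT\rceil$, which comes after all the windows $W_{l'}$ with $l'\le l$. It shows that $\sum_{l'\le l}V_{l'}\le C/p$ on $\cE(\epsilon_l)$, outside an event of probability $p$. For large $T$, therefore, the event
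\[
\Big\{V_l\ge\zeta/5\ \text{ and }\ \sum_{l'\le l}V_{l'}\le C/p\Big\}
\]
has probability at least $p$ for every violating index $l$. At most $5C/(p\zeta)$ of these events can occur together, as one sees from the last one that occurs. Taking expectations, we conclude that there are at most $5C/(p^2\zeta)$ violating indices. \qed

\subsection{Markets that attain the bounds}\label{sec:sharp}

We use Gordon's inequality \cite{Gordon} in the following form. Let $\mathcal C$ be a closed cone, let $Z$ be a standard Gaussian matrix with $T$ rows, and let $g$ be a standard Gaussian vector. With probability tending to one as $T\to\infty$,
\begin{equation}\label{eq:gordon}
\min_{u\in\mathcal C,\,\|u\|=1}\|Zu\|\ge\sqrt T-\E\max_{u\in\mathcal C,\,\|u\|=1}\langle g,u\rangle-o(\sqrt T).
\end{equation}
For the positive orthant of $\R^N$ the expectation is at most $\sqrt{N/2}$. This completes the proof of Theorem~\ref{thm:ratio}.

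For model (II), fix the ratio $N_0/T\ge2$ and take $Z$ of size $T\times N_0$. Let the universe consist of the columns of
\[
X=\sigma\sqrt{N_0}\,(ZZ^\top)^{-1/2}Z .
\]
Its mean square is exactly $\sigma^2$, and its law is invariant under signed permutations of the columns. Moreover, $\|Xw\|=\sigma\sqrt{N_0}\operatorname{dist}(w,\ker Z)$.

Let $N=\lfloor rT\rfloor$ and $0<\kappa<\kappa(r)$. Define $z_i=\max(-g_i,\kappa)$ for $i\le N$, and $z_i=-g_i$ for $i>N$. Let $\gamma=\kappa/\sqrt{(1+\delta)\E\|z\|^2}$. Consider the cone $\mathcal C$ of all vectors $w-w'$, where $w\ge0$ is supported on the first $N$ coordinates and $\|w'\|\le\gamma\|w\|_1$.

With probability tending to one, $\|z\|<\kappa/\gamma$. In that case $\langle z,w-w'\rangle>0$ whenever $w\neq0$. In particular $w-w'\ne0$, and $\langle g,u\rangle\le\|g+z\|$ for every unit vector $u\in\mathcal C$. By \eqref{eq:gardner}, $\E\|g+z\|^2=N\E(\kappa+g_1)_+^2$ is at most a fixed fraction, less than one, of $T$. So \eqref{eq:gordon} shows that with high probability $\mathcal C\cap\ker Z=\{0\}$. This means that $\operatorname{dist}(w,\ker Z)\ge\gamma\|w\|_1$ for every long-only $w$, and hence
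\[
f_N\ge\frac NT\,\sigma^2\kappa^2\,\frac{N_0}{(1+\delta)\,\E\|z\|^2}.
\]
Here $\E\|z\|^2=N_0-N+N\E\max(g_1,\kappa)^2$. Let $T\to\infty$, then $\kappa\uparrow\kappa(r)$ and $\delta\downarrow0$, and finally $r\uparrow2$. The ratio $N_0/\E\|z\|^2$ tends to $N_0/(N_0-T)=\Lambda$. By \eqref{eq:gauss}, typical realizations of this universe attain the constant in \eqref{eq:amp}.

\section{Summary}

Symmetry of the returns fixes the critical point of long-only variance optimization. We have shown that it also limits the approach to that point, and we have found the exact limit. For independent, identically distributed symmetric assets of a given mean square, the amplitude $\pi/16$ of the Gaussian solution is the largest possible. For assets drawn with random signs from a universe of $N_0\ge2T$ series, the largest amplitude is greater by the factor $N_0/(N_0-T)$, and orthogonalized Gaussian returns attain it. Within the first class, fat tails and serial dependence can only strengthen the illusion of low risk near the transition. Allowing short positions at an $\ell_1$ cost can only lower the in-sample variance further.

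Sign symmetry is used once, in Lemma~\ref{lem:pajor}. It is a real restriction for financial data, because it excludes a market factor to which all assets are positively exposed. For a perceptron with random labels it holds automatically.

Two questions remain open. We do not know whether the exceptional scales allowed by Theorem~\ref{thm:main} can occur arbitrarily close to $r=2$, in markets designed for one particular value of $r$. Nor do we know whether, in model (I), the whole Gaussian curve $r\sigma^2\kappa(r)^2$ is an asymptotic upper bound for $f_N$. Theorem~\ref{thm:ratio} proves the analogous statement for the smallest ratio of in-sample to true variance, for serially uncorrelated returns with a bounded fourth moment.

\begin{appendices}
\section{Proof of Lemma~\ref{lem:mp}}

The usual criterion for the Marchenko--Pastur law is the concentration of all bounded quadratic forms \cite{BZ}. It can fail under our hypotheses, for instance when the vectors are divided between two orthogonal subspaces. Instead we close a system of three inequalities for the resolvent. In this appendix $o(1)$ refers to the sequence in the lemma, and $\|Q\|_2^2=\|Q\|_F^2/d$ for $d\times d$ matrices. Note that $d\to\infty$, since $d\,\E R^4\ge(d\,\E R^2)^2/d$.

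For $t>0$ let $c\in(0,1]$ solve
\begin{equation}\label{eq:c}
1=c+\frac{tyc}{1+tc}.
\end{equation}
Then $1/(1+tc)=\int(1+t\lambda)^{-1}d\mathrm{MP}_y(\lambda)$. It suffices to prove that $[(I+t\Gamma)^{-1}]_{11}\to1/(1+tc)$ in probability for all small $t$. Indeed, the spectral measures of $\Gamma$ at the first coordinate vector are probability measures on $[0,\infty)$ with mean one. They are therefore tight, and their limit points are determined by this transform on any interval.

\emph{Two reductions.} First, we may sample with replacement. The hypotheses are preserved because $d/N'\to0$. The two samples can be coupled so as to differ, on average, in at most $m^2/N'=o(m)$ places. The two matrices $(I+t\Gamma)^{-1}$ then differ by a matrix of norm at most one and of expected rank $o(m)$. By exchangeability, each diagonal entry changes by $o(1)$ in mean.

So let $a,a',a_1,a_2,\dots$ be independent draws, and let $\Sigma=d\,\E aa^\top$. Then $\|\Sigma-I\|_2^2=d\,\E R^2-1\to0$. Let $P$ project on the eigenspaces of $\Sigma$ with eigenvalue above 2, so that $\|P\Sigma\|_2\le2\|\Sigma-I\|_2$. We have
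\[
d\,\E\langle Pa,Pa'\rangle^2=\|P\Sigma\|_2^2\to0,\qquad\E\|Pa\|^2\le\|P\Sigma\|_2\to0 .
\]
Second, we replace every vector by its image under $I-P$. This changes $\Gamma$, and hence $(I+t\Gamma)^{-1}$, by a matrix whose expected squared Frobenius norm is $o(m)$. Again each diagonal entry changes by $o(1)$. We may therefore assume
\[
\|a\|\le1,\qquad\E\|a\|^2\to1,\qquad\Sigma\preceq2I,\qquad\|\Sigma-I\|_2\to0,\qquad d\,\E\langle a,a'\rangle^4\to0 .
\]
In particular, $\E\langle a,u\rangle^2\le2\|u\|^2/d$ for every fixed $u$.

Let $Q=(I+t\sum_{j<m}a_ja_j^\top)^{-1}$, $\bar Q=\E Q$, $q=a^\top Qa$ and $Y=a^\top Qa'$. By the Schur complement formula, $[(I+t\Gamma)^{-1}]_{11}$ has the law of $1/(1+tq)$. We must show that $q\to c$. Consider the bounded quantities
\[
\psi=\E(q-c)^2,\qquad\chi=\|\bar Q-cI\|_2^2,\qquad\phi=d\,\E Y^4 .
\]

\emph{The mean resolvent.} Let $Q^+$ be the resolvent with $a$ added to the sample. Then $a^\top Q^+=a^\top Q/(1+tq)$ and $\|Q^+-Q\|_2\le d^{-1/2}$. By exchangeability,
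\[
I=\E Q^++tm\,\E\frac{aa^\top Q}{1+tq}=\E Q^++\frac{tm}{d(1+tc)}\,\Sigma\bar Q+tm\,\E[e\,aa^\top Q],
\]
where $e=(1+tq)^{-1}-(1+tc)^{-1}$ satisfies $|e|\le t|q-c|$. For any matrix $F$,
\[
|\E[e\,a^\top QF^\top a]|\le t\sqrt\psi\,(\E\|F^\top a\|^2)^{1/2}\le t\sqrt{2\psi/d}\ \|F\|_F .
\]
So $\|tm\,\E[e\,aa^\top Q]\|_2\le t^2\sqrt{2\psi}$. Together with \eqref{eq:c}, this gives
\begin{equation}\label{eq:A1}
\chi\le2t^4\psi+o(1).
\end{equation}

\emph{The off-diagonal form.} Let $Q_j,Y_j,q_j$ be defined with $a_j$ deleted. Put $\beta=a^\top Q_1a_1$, $\beta'=a'^\top Q_1a_1$ and
\[
\phi_1=d\,\E Y_1^4=d\,\E\beta^4=d\,\E\beta'^4\le2 .
\]
The Sherman--Morrison formula gives $|Y-Y_1|\le t|\beta\beta'|$. We have $|\beta|\le1$, and the mean of $\beta^2$ over either $a$ or $a_1$ is at most $2/d$. Averaging over $a$ first, we get
\[
\E(Y-Y_1)^4\le2t^4\phi_1/d^2 .
\]
In particular $\phi_1\le8\phi+o(1)$. Let $W$ be the mean of $(Y-Y_1)^2$ over $a_1$. The Cauchy--Schwarz inequality gives $W^2\le(2t^4/d)\,\E_{a_1}[\beta^2\beta'^4]$, and so
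\[
\E W^2\le4t^4\phi_1/d^3 .
\]

Condition on $a,a'$ and reveal $a_1,a_2,\dots$ one at a time. Let $\Delta_j$ be the martingale differences of $Y$, and let $s_j^2$ be their conditional variances. Burkholder's inequality \cite[Theorem~21.1]{Burkholder} reads
\[
\E\Big(\sum_j\Delta_j\Big)^4\le C\,\E\Big(\sum_js_j^2\Big)^2+C\sum_j\E\Delta_j^4 .
\]
Since $Y_j$ does not depend on $a_j$, $\Delta_j$ is also the $j$th martingale difference of $Y-Y_j$. By Jensen's inequality, $\E s_j^4\le\E W^2$ and $\E\Delta_j^4\le16\,\E(Y-Y_1)^4$. Therefore
\[
d\,\E(Y-a^\top\bar Qa')^4\le Ct^4\phi_1 .
\]
Also $a^\top\bar Qa'=c\langle a,a'\rangle+a^\top(\bar Q-cI)a'$. The last term has absolute value at most one and mean square at most $4\chi/d$. We conclude that
\begin{equation}\label{eq:A2}
\phi\le C(t^4\phi+\chi)+o(1).
\end{equation}

\emph{The diagonal form.} Since $|q-q_1|\le t\beta^2$, the Efron--Stein inequality, applied conditionally on $a$, gives $\E(q-a^\top\bar Qa)^2\le mt^2\E\beta^4\le t^2\phi_1$. Moreover, $\E(a^\top(\bar Q-cI)a)^2\le2\chi$ and $\E(1-\|a\|^2)^2\to0$. Hence
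\begin{equation}\label{eq:A3}
\psi\le C(t^2\phi+\chi)+o(1).
\end{equation}

For $t$ below an absolute constant, \eqref{eq:A2} and \eqref{eq:A3} give $\phi+\psi\le C\chi+o(1)$, and then \eqref{eq:A1} forces $\chi\to0$. Thus $\psi\to0$, as required. \qed
\end{appendices}

\begin{thebibliography}{99}
\bibitem{KPC1} I.~Kondor, G.~Papp and F.~Caccioli. Analytic solution to variance optimization with no short-selling. arXiv:1612.07067.
\bibitem{KPC2} I.~Kondor, G.~Papp and F.~Caccioli. Analytic approach to variance optimization under an $\ell_1$ constraint. arXiv:1709.08755.
\bibitem{Wendel} J.~G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11:109--111, 1962.
\bibitem{Cover} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 14:326--334, 1965.
\bibitem{KT} Z.~Kabluchko and A.~Tarasov. Absorption probabilities for random convex hulls: distribution-freeness via the wall-crossing method. arXiv:2608.16752.
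\bibitem{Gardner} E.~Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 21:257--270, 1988.
\bibitem{ST} M.~Shcherbina and B.~Tirozzi. Rigorous solution of the Gardner problem. \emph{Commun. Math. Phys.}, 234:383--422, 2003.
\bibitem{Stojnic} M.~Stojnic. Another look at the Gardner problem. arXiv:1306.3979.
\bibitem{MRSS} A.~Montanari, F.~Ruan, B.~Saeed and Y.~Sohn. Universality of max-margin classifiers. arXiv:2310.00176.
\bibitem{Gerace} F.~Gerace, F.~Krzakala, B.~Loureiro, L.~Stephan and L.~Zdeborov\'a. Gaussian universality of perceptrons with random labels. arXiv:2205.13303.
\bibitem{SK} T.~Shinzato and Y.~Kabashima. Perceptron capacity revisited: classification ability for correlated patterns. \emph{J. Phys. A}, 41:324013, 2008.
\bibitem{Vapnik} V.~N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.
\bibitem{Mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50:2157--2178, 2022.
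\bibitem{HZG} M.~Haikin, R.~Zamir and M.~Gavish. Frame moments and Welch bound with erasures. In \emph{IEEE International Symposium on Information Theory}, 2018.
\bibitem{Pajor} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem{Welch} L.~R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory}, 20:397--399, 1974.
\bibitem{Nesterov} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9:141--160, 1998.
\bibitem{MP} V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.}, 1:457--483, 1967.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
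\bibitem{RV} M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM}, 54(4):21, 2007.
\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Lecture Notes in Mathematics} 1317, pages 84--106. Springer, 1988.
\bibitem{BZ} Z.~Bai and W.~Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica}, 18:425--442, 2008.
\bibitem{Burkholder} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.
\end{thebibliography}

\end{document}
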